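# Off-Policy Confidence Intervals with Guaranteed Coverage and Efficient Width, at Any Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Before a policy is deployed, one would like bounds on the mean, variance and distribution of its returns that are both guaranteed and narrow. Existing guarantees pay for products of importance ratios or for the size of a model, while the narrow bootstrap intervals are valid only asymptotically. We show that in finite-horizon tabular Markov decision processes neither price is necessary. We prove an empirical Bernstein inequality for the plug-in estimate of any bounded function of the trajectory. It has the sharp leading constant, holds for every sample size and unknown behavior policy, and does not involve the horizon or the number of states and actions. From it we construct a bootstrap interval that has guaranteed coverage and asymptotically the width of the efficient Wald interval.

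## 1 Introduction

High-confidence off-policy evaluation uses logged data to certify how a new policy will perform. Thomas et al. (2015) gave such certificates for the expected return, and Chandak, Shankar and Thomas (2021) gave them for the variance of returns.

Chandak, Shankar and Thomas identified three limitations of their approach, all inherited from *importance sampling* (IS). It needs the behavior probabilities, it needs a support assumption, and its variance grows exponentially with the horizon. They also left the user to choose between a guaranteed but conservative interval and a tight bootstrap interval that can fail too often. They proposed using the Markov structure as a direction for future work.

The natural Markov estimator evaluates the policy in the empirical model. It is asymptotically efficient, but it is a polynomial of high degree in a large number of estimated transition probabilities. Known analyses recover its efficient error only after a burn-in that depends on the horizon and on the size or unknown coverage of the model (Yin and Wang 2020; Duan and Wang 2020).

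In this paper we show that this estimator can be treated like a sample mean. Let $\theta$ be the expectation of any $[0,1]$-valued function of the trajectory under the new policy, and let $\hat\theta$ be its plug-in estimate from $n$ logged trajectories. Let $\mathrm{se}$ be the jackknife standard error and $\hat\tau$ the largest weight carried by a single logged transition. Then, for every $r\ge1$,

$$\Pr\Big(\theta<\hat\theta-\mathrm{se}\sqrt{2r}-20\,\hat\tau\, r\Big)\le r e^{-r}\ln n .$$

We use this inequality to bound the mean, the variance and the distribution function of returns. We then use it to certify a bootstrap, which replaces $\sqrt{2r}$ with the Gaussian quantile.

**Advantages:** (a) Coverage is guaranteed without behavior probabilities, a support assumption or a burn-in. (b) The width is of order $\sqrt{Wr/n}$ plus the probability of reaching poorly covered state-action pairs, where $W$ bounds a *marginal* density ratio. (c) On every dataset, the width of our interval for an expectation is within a factor $O(r)$ of the least expected width that any valid interval can have in the fitted model. For a fixed confidence level, $r=O(\ln\ln n)$. (d) The bootstrap interval is both guaranteed and asymptotically efficient.

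**Limitations:** (a) The state must be observed and Markov, and the intervals are informative only if the relevant state-action pairs recur in the data. (b) We do not pool transitions across time steps. Coverage holds for stationary dynamics, but optimality refers to the model with time-dependent dynamics. (c) The constants in lower-order terms are not optimized, and we report no experiments.

## 2 Background and Problem Statement

Consider a *Markov decision process* (MDP) with time steps $0,\dots,T$. A *site* is a triple $z=(t,s,a)$. Its *outcome* is the reward and next state (or termination), drawn from an unknown law $P_z$. One more site, the root, has the initial state as its outcome. A trajectory visits each site at most once. There are $K$ sites, each with a finite set of outcomes.

The evaluation policy $\pi$ is known and may depend on the history. For a function $f$ from trajectories to $[0,1]$, let $\theta(f):=\mathbb E_\pi[f]$. We scale or clip the return $G$ to $[0,1]$, and put $f_c:=(G-c)^2$. The mean of returns is $\mu:=\theta(G)$, their variance is $\sigma^2(\pi):=\theta(f_\mu)$, and their distribution function is $F(x):=\theta(\mathbf 1\{G\le x\})$.

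**HCOVE Problem:** In *high-confidence off-policy variance estimation*, we are given logged data and a level $\delta$. We seek a short interval $\mathcal C$ with $\Pr(\sigma^2(\pi)\in\mathcal C)\ge1-\delta$ in every MDP. We ask the same for $\mu$, for $F$ and for any $\theta(f)$.

**Assumption 1.** *The data are $n\ge3$ independent trajectories. In each, actions are chosen by a possibly randomized behavior policy that sees only the past of that trajectory.*

The behavior policies may be unknown, deterministic and different from one another.

We list the outcomes observed at each site in episode order, and discard the last one if their number is odd. The remaining number $N_z$ is even. Given all the data up to and including the actions at time $t$, the outcomes at the time-$t$ sites are independent with laws $P_z$. For comparisons we also use the *fixed design*, in which the counts $N_z$ are set in advance and all outcomes are independent.

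## 3 Naïve Methods

Suppose there is one state and two actions, the behavior policy is uniform, and $\pi$ is deterministic. A trajectory then has nonzero IS weight with probability $2^{-(T+1)}$. Yet every site that $\pi$ uses is observed about $n/2$ times, so a method that works site by site should do much better.

One such method builds a confidence set at each site and propagates the worst case. This adds up errors that in fact cancel. If $\pi$ picks one of $k$ sites uniformly and each has $N$ fair-coin rewards, the resulting width is at least of order $N^{-1/2}$. The actual error is of order $(kN)^{-1/2}$.

The Wald and bootstrap intervals capture this cancellation, but lose the guarantee. All proofs are in the appendix.

**Property 1.** *For every $n$, the Wald and percentile bootstrap intervals for $\mu$ based on the empirical model have coverage arbitrarily close to zero in some MDP.*

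What must be added to a standard error to make it safe? We first define the quantities that answer this question.

## 4 Off-Policy Estimation by Replay

A *replay* runs $\pi$ in the empirical model. At site $z$ it uses one of the $N_z$ stored outcomes, chosen uniformly. If $N_z=0$, the replay is *lost*, and we give every $f$ the value zero. Writing $\hat{\mathbb E}$ for expectation over a replay, define

$$\hat\theta(f):=\hat{\mathbb E}[f],\qquad w_{z,i}(f):=\hat{\mathbb E}\big[f\cdot\mathbf 1\{\text{the $i$th outcome at $z$ is used}\}\big].$$

Thus $w_{z,i}(f)$ is the part of the estimate that rests on one logged transition. With $\bar w_z(f)$ its average over $i$, let

$$\mathrm{se}(f)^2:=\sum_{z:N_z>0}\frac{N_z}{N_z-1}\sum_{i=1}^{N_z}\big(w_{z,i}(f)-\bar w_z(f)\big)^2,\qquad \hat\tau(f):=\max\Big\{\frac1n,\ \max_{z,i}w_{z,i}(f)\Big\}.$$

The first quantity is the jackknife variance, stratified by site.

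Let $\hat u$ be the probability that a replay is lost, and $\hat d(z)$ the probability that it reaches $z$. Since $\hat d=1$ at the root,

$$\hat\tau(f)\le\hat\tau:=\max_{z:N_z>0}\hat d(z)/N_z .$$

When $\pi$ is Markov and $G$ is a discounted sum of rewards, these quantities are easy to compute for $G$ and $f_c$. One forward and one backward pass over the data propagate the first two moments of past and future rewards.

The standard error is never much larger than that of the best unbiased estimator, even with very few outcomes per site.

**Property 2.** *In a fixed design with all $N_z$ even and positive, let $v(N)$ be the least variance of an unbiased estimator of $\theta(f)$. Then $\mathrm{Var}\,\hat\theta(f)=v(N)\le\mathbb E[\mathrm{se}(f)^2]\le\frac12v(N/2)$.*

## 5 HCOVE using an Empirical Bernstein Inequality

For $\lambda>0$, define

$$\Psi_\lambda(g):=\lambda\hat\theta(g)-\frac{\lambda^2\,\mathrm{se}(g)^2}{2\,(1-20\lambda\hat\tau(g))}$$

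when $20\lambda\hat\tau(g)<1$, and $\Psi_\lambda(g):=-\infty$ otherwise. Our main result is the following.

**Theorem 1.** *Under Assumption 1, for every fixed $f$ and $\lambda>0$,*

$$\mathbb E\Big[\sup_{0\le g\le f}\exp\big(\Psi_\lambda(g)-\lambda\theta(f)\big)\Big]\le1 .$$

**Theorem 2 (Empirical Bernstein inequality).** *Under Assumption 1, fix $f$ and $r\ge1$. With probability at least $1-re^{-r}\ln n$, simultaneously for all $0\le g\le f$,*

$$\theta(f)\ \ge\ \mathcal L(g):=\hat\theta(g)-\mathrm{se}(g)\sqrt{2r}-20\,\hat\tau(g)\,r .$$

The difficulty is that $\mathrm{se}$ uses estimated values of later states, and these may all be inaccurate. The proof never shows that they are accurate. Instead, it uses the true values to reweight the logged transitions, two at a time, so that the reweighted estimate is unlikely to exceed $\theta(f)$. The estimate is convex in the logarithms of the weights. Hence its observed gradient, which is $(w_{z,i})$, limits how far this unobserved reweighting can have lowered it.

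**Remark 1.** The factor $1/2$ in $\Psi_\lambda$ cannot be reduced. To see this, take $g=f$, let $\hat\theta$ be a sample mean, and expand to second order as $\lambda\to0$.

### Capping Large Weights

A few poorly covered sites can make $\hat\tau$ large. Because Theorem 2 is uniform in $g$, they can be removed after seeing the data, at no cost in confidence.

Given a cap $\kappa$, go through the sites in time order. *Delete* $z$ if a replay reaches it, avoiding the earlier deleted sites, with probability greater than $\kappa N_z$. Let $\chi_\kappa$ indicate that a trajectory avoids all deleted sites. With $\kappa$ ranging over $\{2^j/n:0\le j\le\lceil\log_2n\rceil\}$, define

$$L(f):=\max\Big\{0,\ \max_\kappa\mathcal L(f\chi_\kappa)\Big\},\qquad U(f):=1-L(1-f).$$

The largest cap deletes no observed site, so $L(f)\ge\mathcal L(f)$. Our intervals for the mean and the variance are

$$\mathcal I:=[L(G),U(G)],\qquad \mathcal C:=\Big[\inf_{c\in\mathcal I}L(f_c),\ \sup_{c\in\mathcal I}U(f_c)\Big].\tag{1}$$

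For the rest of this section, $r\ge1$ satisfies $re^{-r}\ln n\le\delta/4$.

**Theorem 3 (Guaranteed coverage).** *Under Assumption 1, $\Pr(\mu\in\mathcal I\text{ and }\sigma^2(\pi)\in\mathcal C)\ge1-\delta$. If also $re^{-r}\ln n\le\delta/(2n)$, then with probability at least $1-\delta$,*

$$L(\mathbf 1\{G\le x\})-\tfrac1n\ \le\ F(x)\ \le\ U(\mathbf 1\{G\le x\})+\tfrac1n\qquad\text{for all }x .$$

The band gives simultaneous bounds on all quantiles and conditional values at risk.

### How Wide Are the Intervals?

Let $d^\pi(z)$ be the probability that $\pi$ visits $z$, and let $nd^\beta(z)$ be the expected number of logged visits. Given $W\ge1$, call $z$ *poorly covered* if

$$d^\pi(z)>Wd^\beta(z)\qquad\text{or}\qquad nd^\beta(z)<16\ln(3K/\delta).$$

Let $u_W$ be the probability that $\pi$ visits such a site. The procedure does not need to know $W$.

**Theorem 4 (No curse of horizon).** *Under Assumption 1, for each $W\ge1$, with probability at least $1-\delta$,*

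$$U(f)-L(f)\le 2u_W+31\sqrt{Wr/n}\qquad\text{for all }f,$$

*and the length $|\mathcal C|$ is at most three times this bound.*

In the first example of Section 3, the width is at most $31\sqrt{2r/n}$ as soon as $n$ is of order $\ln(T/\delta)$.

We next compare our width with that of every valid interval. For this we need a model in which extreme outcomes cannot be ruled out in advance.

**Assumption 2.** *The outcome set of each site contains two outcomes that end the trajectory, one giving $f=0$ and the other $f=1$.*

These outcomes may have probability zero. The assumption holds for a clipped return or a tail indicator if the model allows sufficiently large terminal rewards of both signs.

**Theorem 5 (Optimality on every dataset).** *Fix a dataset and $\delta\le1/20$. Let $\hat P$ be the fitted MDP, defined arbitrarily where $N_z=0$. Let $\Lambda\ge1$ be at most $\ln(1/\delta)$ and at most every nonzero $N_z$. Let $\mathcal I'$ be any interval procedure for the fixed design with counts $(N_z)$.*

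*(a) If Assumption 2 holds and $\mathcal I'$ covers $\theta(f)$ with probability at least $1-\delta$ in every MDP, then*

$$U(f)-L(f)\le405\,\frac r\Lambda\ \mathbb E_{\hat P}|\mathcal I'| .$$

*(b) Suppose $\hat u=0$, and put $\hat\mu:=\hat\theta(G)$. Then $|\mathcal C|\le2\,\mathrm{se}(f_{\hat\mu})\sqrt{2r}+O(\hat\tau r)$, with a universal constant. If $\mathcal I'$ covers $\sigma^2(\pi)$ with probability at least $1-\delta$ in every MDP, then*

$$\mathbb E_{\hat P}|\mathcal I'|\ge\tfrac19\Big(\mathrm{se}(f_{\hat\mu})\sqrt{\Lambda/2}-\hat\tau\Lambda\Big).$$

**Remark 2.** The choice $\Lambda=1$ is always allowed, and $\mathcal I'$ may be designed with knowledge of $\hat P$. The benchmark in Theorem 5 is the fitted MDP. Property 2 and Theorem 7 give comparisons at the true MDP.

## 6 HCOVE using a Bootstrap with Guaranteed Coverage

At a fixed confidence level, $\sqrt{2r}$ exceeds the Gaussian quantile $z_\delta:=\Phi^{-1}(1-\delta)$. To close this gap, we bootstrap estimates from independent batches of trajectories.

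A Bayesian bootstrap for a mean becomes valid when one extra observation is placed at the bottom of the range (Vlassis and Thomas 2026). With $B$ batches, placing it at zero would cost about $1/B$. This would force $B\gg\sqrt n$, and the batches could then be too small to cover the MDP. We instead use the empirical Bernstein inequality to certify a floor just below the batch estimates.

> **Algorithm 1: Bootstrap lower bound for $\theta(f)$**
>
> **Input:** a level $\delta\le1/2$, and $B$ with $B>k:=\lceil e\ln(4B/\delta)\rceil$ and $m:=\lfloor n/B\rfloor\ge3$.
>
> 1. Let $r$ be the least number $r\ge1$ with $re^{-r}\ln m\le\delta/(2B^2)$.
> 2. Form $B$ disjoint batches of $m$ trajectories. In batch $b$, compute $\hat\theta_b:=\hat\theta(f)$, $\mathrm{se}_b:=\mathrm{se}(f)$ and $\hat\tau_b:=\hat\tau$.
> 3. Set $\ell_b:=\hat\theta_b-2\,\mathrm{se}_b\sqrt r-22\,\hat\tau_br$ and $\ell:=\min_b\ell_b$.
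> 4. Set $y_b:=\ell$ for $b=0$ and for the $k$ batches with smallest $\ell_b$. Set $y_b:=\hat\theta_b$ for the others.
> 5. **Return** $L^*(f)$, the lower $\delta(1-1/B)$-quantile of $\sum_{b=0}^BD_by_b$, where $D\sim\mathrm{Dirichlet}(1,\dots,1)$.

The upper bound is $U^*(f):=1-L^*(1-f)$. Let $\bar\theta$ be the average of the $\hat\theta_b$, and define

$$\overline{\mathrm{se}}:=\frac1B\Big(\sum_b(\hat\theta_b-\bar\theta)^2\Big)^{1/2},\qquad\Gamma:=\max_b\hat\theta_b-\ell .$$

**Theorem 6 (Guaranteed coverage with the Gaussian quantile).** *Under Assumption 1 with a common behavior policy, $\Pr(L^*(f)>\theta(f))\le\delta$. Moreover, on every dataset,*

$$L^*(f)\ \ge\ \bar\theta-z_\delta\,\overline{\mathrm{se}}-C_\delta\,\frac{\Gamma\ln B}{B},$$

*where $C_\delta$ depends only on $\delta$.*

Here $\Gamma$ measures the uncertainty in one batch. The remainder divides it by $B$, whereas the standard error divides the spread of the batches only by $\sqrt B$.

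For a two-sided interval, use level $\delta/2$ on each side. For the variance, compute $\mathcal I$ at level $\delta/B$, and use $L^*$ and $U^*$ in (1) at level $\delta(1-1/B)/2$ each. Call the result $\mathcal C^*$. Applying Theorem 6 to $f_\mu$ and $1-f_\mu$ shows that $\Pr(\sigma^2(\pi)\in\mathcal C^*)\ge1-\delta$.

The Cramér–Rao bound for $\theta(f)$ is $V(f)/n$, where

$$V(f):=\sum_{z:\,d^\pi(z)>0}\frac{d^\pi(z)^2}{d^\beta(z)}\ \mathrm{Var}_{X\sim P_z}\Big(\mathbb E_\pi[f\mid\text{$z$ is visited with outcome }X]\Big).$$

For $\sigma^2(\pi)$ it is $V(f_\mu)/n$.

**Theorem 7 (Efficiency).** *Fix $\delta$, the MDP, and a common behavior policy with $d^\beta(z)>0$ whenever $d^\pi(z)>0$. If $n\to\infty$ and $\ln n\le B\le\sqrt n$, then the two-sided bootstrap intervals satisfy*

$$\sqrt n\,\big(U^*(f)-L^*(f)\big)\le2z_{\delta/2}\sqrt{V(f)}+o_p(1),\qquad\sqrt n\,|\mathcal C^*|\le2z_{\delta/2}\sqrt{V(f_\mu)}+o_p(1).$$

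## 7 Related Work

Chandak et al. (2021) and Huang et al. (2022) extend IS-based guarantees to the whole return distribution. Their bounds still involve products of importance ratios. Dai et al. (2020) and Feng et al. (2021) give intervals that need no behavior probabilities and allow function approximation. Their finite-sample guarantees depend on the complexity of a function class.

The variance of the plug-in estimator was studied by Mannor et al. (2004), and recombining logged transitions by Fonteneau et al. (2013). Its efficiency theory builds on Jiang and Li (2016), Xie et al. (2019) and Kallus and Uehara (2020). The closest finite-sample results are those of Yin and Wang (2020) and Duan and Wang (2020). They obtain the efficient leading term for the mean, with burn-ins and remainders that depend on the horizon and on the dimension or smallest visitation probability. Duan and Wang also give a separate computable bound. Ren et al. (2021) prove nearly horizon-free error bounds for stationary MDPs, and Pananjady and Wainwright (2019) prove data-dependent sup-norm bounds with a generative model.

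Bootstrap intervals for policy evaluation appear in Hanna et al. (2017), Hao et al. (2021), Su et al. (2026) and Wang et al. (2026). Where these works prove coverage, it is asymptotic.

Theorem 2 is modeled on the inequality of Maurer and Pontil (2009) for sample means. Their extension to nonlinear statistics (Maurer and Pontil 2018) needs worst-case bounds on first and second differences, whereas our remainder is observed. The reweighting argument is in the spirit of the infimum-convolution method of Maurey (1991), and convexity in log-weights is the basic fact of geometric programming. We also borrow averaging over pairings from Hoeffding (1963), mixing over $\lambda$ from de la Peña et al. (2004), the argument for Property 2 from Efron and Stein (1981), and two-point bounds on interval length from Low (1997). Truncating large weights to improve a lower bound follows Thomas et al. (2015).

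The Bayesian bootstrap is due to Rubin (1981). Its version with one extra observation was proposed by Gaffke (2005) and Learned-Miller and Thomas (2020). Vlassis and Thomas (2026) proved its validity, and Ming et al. (2026) proved its Gaussian efficiency for bounded i.i.d. data. Theorem 6 relies on the Vlassis–Thomas theorem, and our contribution there is the certified floor.

## 8 Conclusion

The plug-in estimator in a finite-horizon tabular MDP satisfies an empirical Bernstein inequality with universal constants. This gives guaranteed bounds on the mean, variance and distribution of returns without importance ratios. It also gives a bootstrap whose guarantee costs nothing to first order.

## Broader Impact

**For practitioners:** The guarantees require that the recorded state be Markov and that no hidden variable influence both actions and outcomes. Merging distinct states to obtain more repeated visits can invalidate them.

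**Future directions:** Natural next steps are to pool transitions across time, to allow function approximation, and to obtain the Gaussian quantile without batching.

## References

- Chandak, Y.; Niekum, S.; da Silva, B.; Learned-Miller, E.; Brunskill, E.; Thomas, P. 2021. Universal off-policy evaluation. arXiv:2104.12820.
- Chandak, Y.; Shankar, S.; Thomas, P. 2021. High-confidence off-policy (or counterfactual) variance estimation. arXiv:2101.09847.
- Dai, B.; Nachum, O.; Chow, Y.; Li, L.; Szepesvári, C.; Schuurmans, D. 2020. CoinDICE: Off-policy confidence interval estimation. arXiv:2010.11652.
- de la Peña, V.; Klass, M.; Lai, T. L. 2004. Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.*
- Duan, Y.; Wang, M. 2020. Minimax-optimal off-policy evaluation with linear function approximation. arXiv:2002.09516.
- Efron, B.; Stein, C. 1981. The jackknife estimate of variance. *Ann. Statist.*
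- Feng, Y.; Tang, Z.; Zhang, N.; Liu, Q. 2021. Non-asymptotic confidence intervals of off-policy evaluation: Primal and dual bounds. arXiv:2103.05741.
- Fonteneau, R.; Murphy, S.; Wehenkel, L.; Ernst, D. 2013. Batch mode reinforcement learning based on the synthesis of artificial trajectories. *Ann. Oper. Res.*
- Gaffke, N. 2005. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Math. Methods Statist.*
- Hanna, J.; Stone, P.; Niekum, S. 2017. Bootstrapping with models: Confidence intervals for off-policy evaluation. arXiv:1606.06126.
- Hao, B.; Ji, X.; Duan, Y.; Lu, H.; Szepesvári, C.; Wang, M. 2021. Bootstrapping fitted Q-evaluation for off-policy inference. *ICML*.
- Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *JASA*.
- Huang, A.; Leqi, L.; Lipton, Z.; Azizzadenesheli, K. 2022. Off-policy risk assessment in Markov decision processes. arXiv:2209.10444.
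- Jiang, N.; Li, L. 2016. Doubly robust off-policy value evaluation for reinforcement learning. arXiv:1511.03722.
- Kallus, N.; Uehara, M. 2020. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR*.
- Learned-Miller, E.; Thomas, P. 2020. A new confidence interval for the mean of a bounded random variable. Preprint.
- Low, M. 1997. On nonparametric confidence intervals. *Ann. Statist.*
- Mannor, S.; Simester, D.; Sun, P.; Tsitsiklis, J. 2004. Bias and variance in value function estimation. *ICML*.
- Maurer, A.; Pontil, M. 2009. Empirical Bernstein bounds and sample variance penalization. *COLT*.
- Maurer, A.; Pontil, M. 2018. Empirical bounds for functions with weak interactions. arXiv:1803.03934.
- Maurey, B. 1991. Some deviation inequalities. *Geom. Funct. Anal.*
- Ming, J.; Ramdas, A.; Shen, Y.; Wang, R.; Waudby-Smith, I. 2026. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.
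- Pananjady, A.; Wainwright, M. 2019. Instance-dependent $\ell_\infty$-bounds for policy evaluation in tabular reinforcement learning. arXiv:1909.08749.
- Ren, T.; Li, J.; Dai, B.; Du, S.; Sanghavi, S. 2021. Nearly horizon-free offline reinforcement learning. arXiv:2103.14077.
- Rubin, D. 1981. The Bayesian bootstrap. *Ann. Statist.*
- Su, Z.; Banerjee, I.; Klabjan, D. 2026. Model-based bootstrap of controlled Markov chains. arXiv:2605.12410.
- Thomas, P.; Theocharous, G.; Ghavamzadeh, M. 2015. High-confidence off-policy evaluation. *AAAI*.
- Vlassis, N.; Thomas, P. 2026. An exact distribution-free test for means of nonnegative random variables. Preprint.
- Wang, W.; Li, Y.; Wu, X.; Jing, B. 2026. Model-based bootstrap for offline policy evaluation in tabular reinforcement learning. arXiv:2609.20389.
- Xie, T.; Ma, Y.; Wang, Y.-X. 2019. Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. *NeurIPS*.
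- Yin, M.; Wang, Y.-X. 2020. Asymptotically efficient off-policy evaluation for tabular reinforcement learning. arXiv:2001.10742.

---

# Supplementary Material

For nonnegative measures $Q=(Q_z)$, not necessarily of mass one, define

$$\Theta(Q):=\sum_hf(h)\,\pi(h)\prod_{(z,x)\in h}Q_z(x).$$

The sum is over trajectories, $\pi(h)$ is the product of the action probabilities, and the last product is over the sites and outcomes in $h$. The polynomial $\Theta$ has nonnegative coefficients and is affine in each $Q_z$. It equals $\theta(f)$ at $P$. It equals $\hat\theta(f)$ at the empirical measures, taken to be zero where $N_z=0$.

Suppose the $i$th outcome at $z$ is given mass $e^{\eta_{z,i}}/N_z$ in $Q_z$. Since $e^x\ge1+x$, every $0\le g\le f$ satisfies

$$\Theta(Q)\ \ge\ \hat{\mathbb E}\Big[g\,\exp\Big(\sum_{(z,i)\text{ used}}\eta_{z,i}\Big)\Big]\ \ge\ \hat\theta(g)+\sum_{z,i}w_{z,i}(g)\,\eta_{z,i}.\tag{2}$$

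## A: Proofs for the Naïve Methods and the Replay Estimator

**Proof of Property 1.** Take one step and one action, with $G=1$ with probability $1-\epsilon$ and $G=0$ otherwise. With probability $(1-\epsilon)^n$ all returns equal one. Both intervals are then $\{1\}$ and miss $\mu$. Let $\epsilon\downarrow0$. ∎

**Proof of Property 2.** Substitute $P_z+(\hat P_z-P_z)$ in $\Theta$ and expand. This gives $\hat\theta=\sum_A\theta_A$, where $\theta_A$ is linear in $\hat P_z-P_z$ for each $z$ in the set of sites $A$. The terms are orthogonal, $\theta_\emptyset=\theta(f)$, and $\mathbb E\theta_A^2=c_A/\prod_{z\in A}N_z$ with $c_A$ independent of the counts.

For any positive counts, $\hat\theta$ is therefore an unbiased function of the multinomial frequencies, which are complete and sufficient. By the Lehmann–Scheffé theorem, $v(N)=\sum_{A\ne\emptyset}\mathbb E\theta_A^2$.

Given the data at the other sites, $\hat\theta$ is a constant plus the sum of the i.i.d. variables $w_{z,i}$. So the $z$th term of $\mathrm{se}^2$ is unbiased for this conditional variance, and $\mathbb E[\mathrm{se}^2]=\sum_A|A|\,\mathbb E\theta_A^2$. Now use $1\le|A|\le2^{|A|-1}$ for $A\neq\emptyset$. ∎

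**Lemma 1.** *For $\kappa\ge1/n$, we have $\hat\tau(f\chi_\kappa)\le\kappa$ and $\mathrm{se}(f\chi_\kappa)^2\le\kappa/2$. In particular, $\mathrm{se}(f)^2\le\hat\tau/2$.*

*Proof.* Let $g=f\chi_\kappa$, and halt the replay at deleted sites. Let $d(z)$ be the probability that it reaches $z$. The weights vanish at deleted sites. At the others, $d(z)\le\kappa N_z$ and $w_{z,i}(g)=d(z)g_{z,i}/N_z$, where $g_{z,i}\in[0,1]$ is the mean of $g$ given that the halted replay uses $(z,i)$. This gives the first claim.

Let $v_z$ be the variance of $g_{z,i}$ for uniform $i$. The index $i$ is independent of the replay's past. By Jensen's inequality, $d(z)v_z$ is at most the expected squared increment, at $z$, of the Doob martingale of $g$ along the replay. Hence

$$\sum_zd(z)v_z\le\widehat{\mathrm{Var}}(g)\le\tfrac14.\tag{3}$$

It follows that $\mathrm{se}(g)^2=\sum_zd(z)^2v_z/(N_z-1)\le2\kappa/4$. The cap $\kappa=\hat\tau$ deletes no observed site, which gives the last claim. ∎

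## B: Proofs for the Empirical Bernstein Inequality

We begin with the rule for reweighting one pair of outcomes.

**Lemma 2.** *There is a function $a=a(x,y)$ on $[0,\infty)^2$ such that*

$$J(x,y):=xe^{-a-5a^2}+ye^{a-5a^2}+a^2/2$$

*satisfies $\mathbb E\,e^{J(X,Y)}\le e^{2m}$ for all i.i.d. nonnegative $X,Y$ with mean $m$.*

*Proof.* Write $s=x+y$ and $\Delta=x-y$, and use the same letters for $X,Y$. Let $H(x,y):=e^s-\Delta^2(1+3s)/2$.

*Step 1: if $X,Y\in[0,1/3]$, then $\mathbb EH(X,Y)\le e^{2m}$.* Define

$$h(x):=\frac{e^{2x}-e^{2m}}{x-m}=2\int_0^1e^{2((1-p)m+px)}\,dp .$$

Since $e^{2u}\le1+3u$ on $[0,1/3]$, differentiating under the integral gives $h'(x)\le2+2m+4x$ there. Therefore

$$\mathbb Ee^{2X}-e^{2m}=\mathrm{Cov}(X,h(X))=\tfrac12\mathbb E\big[\Delta\,(h(X)-h(Y))\big]\le\mathbb E[\Delta^2(1+m+s)].$$

Because $X\ge0$,

$$\mathbb E[\Delta^2s]=2\,\mathbb E\big[X\big((X-m)^2+\mathrm{Var}X\big)\big]\ge m\,\mathbb E\Delta^2 .$$

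So $\mathbb Ee^{2X}\le e^{2m}+\mathbb E[\Delta^2(1+2s)]$. On the other hand,

$$\mathbb Ee^{2X}=\mathbb E[e^s\cosh\Delta]\ge\mathbb E[e^s+(1+s)\Delta^2/2].$$

Combining the last two bounds proves Step 1.

*Step 2: a pointwise bound.* Let $x'=\min(x,1/3)$, $y'=\min(y,1/3)$ and $s'=x'+y'$. We choose $a$ so that

$$e^{J(x,y)}\le H(x',y')+s-s'.\tag{4}$$

We have $xe^{-a}+ye^a=(s-\Delta\tanh a)\cosh a$ and $\cosh a\le e^{a^2/2}$. Hence

$$J\le e^{-9a^2/2}(s-\Delta\tanh a)+a^2/2 .$$

First suppose $x,y\le1/3$. Take $a=\Delta$, and put $q=\Delta^2$, so that $q\le\min(1/9,s/3)$. Then $e^{-9q/2}\le1-3q$ and $\Delta\tanh\Delta\ge q-q^2/3$. Thus

$$J\le(1-3q)\Big(s-q+\frac{q^2}3\Big)+\frac q2\le s-\frac q2-3qs+\frac{10}3q^2\le s-\omega,$$

where $\omega:=q(1+3s)/2$. Since $0\le\omega\le s$, we get $e^J\le e^s-\omega=H(x,y)$.

Now suppose $\max(x,y)>1/3$. Take $a^2=\frac29\ln(9s)$ with $a\Delta\ge0$. Then

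$$e^J\le(9es)^{1/9}\le s+0.95 .$$

The last inequality holds at $s=1/3$, where $(3e)^{1/9}<1.27$, and $(9es)^{1/9}$ has slope below one for $s\ge1/3$. In this case $s'\in[1/3,2/3]$ and $|x'-y'|=2/3-s'$. Hence

$$H(x',y')-s'=e^{s'}-s'-\tfrac12(2/3-s')^2(1+3s').$$

Its derivative in $s'$ is $e^{s'}-1+\frac92s'(2/3-s')\ge0$. So it is at least $e^{1/3}-4/9>0.95$, which proves (4).

*Step 3.* Let $m'=\mathbb E\min(X,1/3)$. By (4) and Step 1, $\mathbb Ee^J\le e^{2m'}+2(m-m')\le e^{2m}$. ∎

**Revealing the data.** Pair the outcomes at each site by a fixed rule that depends only on the site and its count. Start with $Q=P$, and process the sites in time order in a sequence of steps:

- If $N_z=0$, one step sets $Q_z$ to zero.
- Otherwise there is one step for each pair $(X,X')$. It replaces a portion $2P_z/N_z$ of $Q_z$ by $(\delta_X+\delta_{X'})/N_z$.

Add idle steps at the end so that the number of steps is deterministic. Let $M_j$ be the value of $\Theta(Q)$ after step $j$. It starts at $\theta(f)$ and ends at $\hat\theta(f)$.

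Let $\mathcal F_j$ contain the pairs processed so far and all data up to the actions at the time step of the next site. Given $\mathcal F_j$, the site and count for the next step are known, and its pair, if any, is i.i.d. from $P_z$.

Define $\mathrm{se}_2(g)^2:=\sum_{\text{pairs}}(w-w')^2$, where $w,w'$ are the two weights $w_{z,i}(g)$ of a pair. Let $\Psi'_\lambda$ be $\Psi_\lambda$ with $\mathrm{se}_2$ in place of $\mathrm{se}$.

**Lemma 3.** *For every stopping time $j^*$ of this process, $\mathbb E\sup_{0\le g\le f}\exp(\Psi'_\lambda(g)-\lambda M_{j^*})\le1$.*

*Proof.* We modify the steps after $j^*$. At a pair step at site $z$, write $\Theta(Q)=\text{const}+\sum_xq(x)Q_z(x)$. The function $q\ge0$ is determined by the current measures at the other sites, so it is known before the step. Put

$$x=\lambda q(X)/N_z,\qquad y=\lambda q(X')/N_z,\qquad a=a(x,y).$$

Give $X$ mass $e^{-a-5a^2}/N_z$ and $X'$ mass $e^{a-5a^2}/N_z$. Pairs processed up to $j^*$ have $a=0$.

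The step changes $\lambda\Theta(Q)+\frac12\sum a^2$ by $J(x,y)-2m$, where $m$ is the conditional mean of $x$. A step at an empty site cannot increase this quantity. By Lemma 2 and repeated conditioning, the final $Q$ satisfies

$$\mathbb E\exp\Big(\lambda\Theta(Q)+\tfrac12\sum_{\text{pairs}}a^2-\lambda M_{j^*}\Big)\le1.\tag{5}$$

Now fix the data and any $0\le g\le f$ with $20\lambda\hat\tau(g)<1$. In (2), one pair contributes

$$-a(w-w')-5a^2(w+w')\ge-a(w-w')-10a^2\hat\tau(g).$$

Therefore

$$\lambda\Theta(Q)+\tfrac12\sum a^2\ge\lambda\hat\theta(g)+\sum_{\text{pairs}}\Big(\frac{1-20\lambda\hat\tau(g)}2\,a^2-\lambda a(w-w')\Big)\ge\Psi'_\lambda(g),$$

where the last step minimizes each quadratic in $a$. The left side does not depend on $g$, so (5) proves the lemma. ∎

**Proof of Theorem 1.** Apply Lemma 3 with $j^*=0$. For each site and each possible count, choose the pairing uniformly at random, independently of the data. For fixed data and $g$, the pairing does not affect $\hat\theta(g)$ or $\hat\tau(g)$, and the mean of $\mathrm{se}_2(g)^2$ is $\mathrm{se}(g)^2$. By Jensen's inequality, $\sup_ge^{\Psi_\lambda(g)}$ is at most the average over pairings of $\sup_ge^{\Psi'_\lambda(g)}$. ∎

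**Proof of Theorem 2.** By Theorem 1,

$$Z:=\int_{1/20}^{n/20}\sup_{0\le g\le f}e^{\Psi_\lambda(g)-\lambda\theta(f)}\,\frac{d\lambda}\lambda$$

has mean at most $\ln n$. Suppose the claim fails for some $g$. Write $s=\mathrm{se}(g)$ and $c=20\hat\tau(g)$, and put

$$\lambda^*:=\frac{r}{s\sqrt{r/2}+cr}.$$

The failure implies $s\sqrt{2r}+cr<1$, so $1\le\lambda^*\le1/c\le n/20$. For $\lambda<\lambda^*$ we have $\lambda s^2/(2(1-c\lambda))\le s\sqrt{r/2}$. Thus

$$\Psi_\lambda(g)-\lambda\theta(f)\ge\lambda\big(s\sqrt{r/2}+cr\big)=r\lambda/\lambda^* .$$

Integrating over $[\lambda^*/20,\lambda^*)$ gives

$$Z\ge\int_{1/20}^1e^{ru}\frac{du}u\ge\frac{e^r-e^{r/20}}r+e^{r/20}\int_{1/20}^1\Big(\frac1u-1\Big)du\ge\frac{e^r}r .$$

Markov's inequality completes the proof. ∎

The same argument applies to Lemma 3, because $M_{j^*}\ge0$. Since $\mathrm{se}_2^2\le2\,\mathrm{se}^2$, every stopping time satisfies

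$$\Pr\Big(M_{j^*}<\hat\theta(f)-2\,\mathrm{se}(f)\sqrt r-20\hat\tau r\Big)\le re^{-r}\ln n.\tag{6}$$

## C: Proofs for Coverage and Width

**Proof of Theorem 3.** Apply Theorem 2 to the four fixed functions $G$, $1-G$, $f_\mu$ and $1-f_\mu$. With probability at least $1-\delta$, we have $\mu\in\mathcal I$ and $\sigma^2(\pi)\in[L(f_\mu),U(f_\mu)]\subseteq\mathcal C$.

The functions $\mathbf 1\{G\le x\}$ form a finite chain. Divide them into at most $n$ groups, within each of which $\theta$ varies by at most $1/n$. Apply Theorem 2 to the largest member $\bar f$ of each group. Every $f$ in the group has $f\chi_\kappa\le\bar f$, so $L(f)\le\theta(\bar f)\le\theta(f)+1/n$. Do the same for the functions $\mathbf 1\{G>x\}$, and take a union bound over at most $2n$ events. ∎

**Lemma 4.** *Fix $\kappa$ and a set of sites $A$. Let $p(A)$ be the probability that $\pi$ visits $A$. Let $\hat p(A)$ be the probability that a replay, halted at deleted sites, reaches $A$. Then for $x>0$,*

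$$\Pr\big(\hat p(A)>2p(A)+\kappa x\big)\le e^{-x}.$$

*Proof.* For a partial trajectory $h$, let

$$\phi(h):=\ln\mathbb E_\pi\big[e^{\mathbf 1\{A\text{ is visited}\}}\mid h\big]\ge0 .$$

Advance the replay one time step at a time. Let $\nu$ be the law of its current history, with finished or halted histories kept unchanged. We claim that $\exp(\sum_h\nu(h)\phi(h)/\kappa)$ is a supermartingale.

Averaging over the next action cannot increase the exponent, by Jensen's inequality. At a site $z$ that is reached and not deleted, the numbers $\omega_h:=\nu(h)/(\kappa N_z)$ sum to at most one over the histories arriving at $z$. By Hölder's inequality, each of its $N_z$ conditionally independent outcomes $X$ satisfies

$$\mathbb E\exp\Big(\sum_h\omega_h\phi(h,X)\Big)\le\prod_h\big(\mathbb Ee^{\phi(h,X)}\big)^{\omega_h}=\exp\Big(\sum_h\omega_h\phi(h)\Big).$$

This proves the claim. The exponent starts at $\ln(1+(e-1)p(A))/\kappa\le2p(A)/\kappa$ and ends at no less than $\hat p(A)/\kappa$. Apply Markov's inequality. ∎

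**Proof of Theorem 4.** Let $y=Wr/n$. We may assume $31\sqrt y<1$, since all lengths are at most one. Choose a grid value $\kappa\in[8W/n,16W/n)$, and put $x=\ln(3K/\delta)\ge1$.

Consider a site that is not poorly covered, and write $\bar N=nd^\beta(z)\ge16x$. By Chernoff's bound, $N_z\ge\bar N/2-1\ge7\bar N/16$, except with probability $e^{-2x}$. By Lemma 4, except with probability $e^{-x}$,

$$\hat p(\{z\})/\kappa\le2d^\pi(z)/\kappa+x\le5\bar N/16 .$$

So, with probability at least $1-2\delta/3$, only poorly covered sites are deleted. Applying Lemma 4 to the set of those sites then gives

$$1-\hat\theta(\chi_\kappa)\le2u_W+\kappa r,$$

except with additional probability $e^{-r}\le\delta/4$.

Let $\epsilon=\sqrt{\kappa r}+20\kappa r$. By Lemma 1, every $f$ satisfies

$$\hat\theta(f\chi_\kappa)-\epsilon\le L(f)\le U(f)\le\hat\theta(f\chi_\kappa)+2u_W+\kappa r+\epsilon .$$

The outer terms differ by at most $2u_W+8\sqrt y+656y\le2u_W+31\sqrt y$. Finally, $|f_c-f_{c'}|\le2|c-c'|$, so $|\mathcal C|$ exceeds this bound by at most $2|\mathcal I|$. ∎

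## D: Proof of the Lower Bound

**Proof of Theorem 5.** Write $E=\mathbb E_{\hat P}|\mathcal I'|$, and define

$$s(f)^2:=\sum_{z,i}\big(w_{z,i}(f)-\bar w_z(f)\big)^2\ge\tfrac12\,\mathrm{se}(f)^2 .$$

For (a), we show that

$$9E\ge\max\big\{\hat u,\ \hat\tau\Lambda,\ s(f)\sqrt\Lambda,\ s(1-f)\sqrt\Lambda\big\}.\tag{7}$$

*Lost replays.* Complete $\hat P$ by making every empty site end the trajectory with $f=0$, or every one with $f=1$. Call these MDPs $P^0$ and $P^1$. They give the same data law as $\hat P$, and their values differ by $\hat u$. Hence $E\ge(1-2\delta)\hat u$.

*The largest weight.* Let $z$ attain $\hat\tau$, and put $\alpha=\Lambda/(4N_z)\le1/4$. Starting from $P^0$, mix the law at $z$ with weight $\alpha$ on one or the other terminal outcome. The two resulting values differ by $\alpha\hat d(z)=\hat\tau\Lambda/4$.

The data law under $\hat P$ is at most $(1-\alpha)^{-N_z}\le e^{\Lambda/3}\le\delta^{-1/3}$ times the law under either alternative. So under $\hat P$, each value is missed with probability at most $\delta^{2/3}$. Thus $E\ge(1-2\delta^{2/3})\hat\tau\Lambda/4\ge\hat\tau\Lambda/9$.

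*The standard error.* Write $s=s(f)$. By the previous paragraph, we may assume $s\ge\hat\tau\sqrt\Lambda$. Starting from $P^0$, define an MDP $Q$ by giving each stored outcome mass $(1+\xi_{z,i})/N_z$, where

$$\xi_{z,i}:=\frac{\sqrt\Lambda}{2s}\big(w_{z,i}(f)-\bar w_z(f)\big).$$

These numbers sum to zero at each site and agree on identical outcomes. Also $|\xi_{z,i}|\le1/2$ and $\sum\xi_{z,i}^2=\Lambda/4$. By (2) and $\ln(1+\xi)\ge\xi-\xi^2$,

$$\Theta(Q)-\hat\theta(f)\ge\frac{s\sqrt\Lambda}2-\frac{\hat\tau\Lambda}4\ge\frac{s\sqrt\Lambda}4.\tag{8}$$

Since $(1+\xi)^{-1}\le1-\xi+2\xi^2$, the likelihood ratio of $\hat P$ to $Q$ has second moment at most $e^{\Lambda/2}\le\delta^{-1/2}$ under $Q$. By Cauchy–Schwarz, $\mathcal I'$ misses $\Theta(Q)$ with $\hat P$-probability at most $\delta^{1/4}$. It therefore contains both values with probability at least $1-\delta-\delta^{1/4}>4/9$, so $E\ge s\sqrt\Lambda/9$. The argument for $1-f$ starts from $P^1$. This proves (7).

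Since $r\ge\Lambda$, part (a) follows:

$$U(f)-L(f)\le\hat u+2\sqrt r\,\big(s(f)+s(1-f)\big)+40\hat\tau r\le9(1+4+40)\frac r\Lambda E .$$

For (b), note that when $\hat u=0$, $\mathrm{se}$ is a seminorm that vanishes on constants. Hence

$$\hat\theta(f_c)=\hat\theta(f_{\hat\mu})+(c-\hat\mu)^2,\qquad\mathrm{se}(1-f_c)=\mathrm{se}(f_c)\le\mathrm{se}(f_{\hat\mu})+2|c-\hat\mu|\,\mathrm{se}(G).$$

Lemma 1 gives $\mathrm{se}(G)^2\le\hat\tau/2$. Together with $|\mathcal I|\le1$, it also gives $|\mathcal I|=O(\sqrt{\hat\tau r})$. Since $\hat\mu\in\mathcal I$, the bound on $|\mathcal C|$ follows.

For the lower bound take $f=f_{\hat\mu}$. The claim is trivial unless $s\ge\hat\tau\sqrt\Lambda$, and in that case we use the same $Q$. No empty site is reachable, so Assumption 2 is not needed. By (3), $s(G)^2\le\hat\tau/4$. Applying (2) to $G$ and to $1-G$, with Cauchy–Schwarz and $\hat\tau\Lambda\le1$, shows that the mean return $\mu_Q$ under $Q$ satisfies

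$$|\mu_Q-\hat\mu|\le\frac{s(G)\sqrt\Lambda}2+\frac{\hat\tau\Lambda}4\le\frac{\sqrt{\hat\tau\Lambda}}2 .$$

The variance under $Q$ is $\Theta(Q)-(\mu_Q-\hat\mu)^2$. By (8), it exceeds the variance under $\hat P$ by at least $(s\sqrt\Lambda-\hat\tau\Lambda)/4$. As before, $\mathcal I'$ contains both variances with probability greater than $4/9$. ∎

## E: Proofs for the Bootstrap

We use the following result, which is also stated as Theorem 2.1 of Ming et al. (2026).

**Theorem (Vlassis and Thomas 2026).** *Let $X_1,\dots,X_B$ be independent and nonnegative, with $\mathbb EX_b\le1$. Let $(D_0,\dots,D_B)\sim\mathrm{Dirichlet}(1,\dots,1)$ be independent of them, and let $p(X):=\Pr(\sum_{b\ge1}D_bX_b\le1\mid X)$. Then $\Pr(p(X)\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$.*

Shifting and scaling gives the form we need. If $Y_b\ge c$ are independent with means at most $\theta$, then the lower $\alpha$-quantile over $D$ of $D_0c+\sum_{b\ge1}D_bY_b$ exceeds $\theta$ with probability at most $\alpha$.

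**Proof of Theorem 6: coverage.** Write $\theta=\theta(f)$ and $\alpha=\delta(1-1/B)$.

*A deterministic floor.* The $\ell_b$ are i.i.d. Choose a constant $c$ with

$$\Pr(\ell_b<c)\le\frac k{eB}\le\Pr(\ell_b\le c).$$

Then $\Pr(\ell>c)\le e^{-k/e}$. By Chernoff's bound, more than $k$ batches have $\ell_b<c$ with probability at most $\exp((e-1)k/e-k)=e^{-k/e}$. So, except with probability $\delta/(2B)$,

$$\ell\le c,\quad\text{and every batch not replaced in step 4 has }\ell_b\ge c.\tag{9}$$

*Stopping above the floor.* Within batch $b$, consider the unmodified process $M_j$ of Appendix B. Let $h_j=2\hat d(z)/N_z$ if step $j+1$ processes a pair at $z$, and $h_j=0$ otherwise. This is $\mathcal F_j$-measurable. The slope $q$ of the unmodified process lies in $[0,\hat d(z)]$. So a pair step has mean zero and lowers $M$ by at most $h_j$. The other steps cannot raise $M$.

Call the batch *stopped* if $M_j<c+h_j$ for some $j$. Let $j^*$ be the first such $j$, or the last step if there is none. Define $Y_b:=\max(c,M_{j^*})$. These variables are independent across batches, and $Y_b=\hat\theta_b$ for an unstopped batch.

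If $\theta\ge c$, then $\max(c,M_{j\wedge j^*})$ is a supermartingale starting from $\theta$, because no pair step taken before stopping can go below $c$. In that case $\mathbb EY_b\le\theta$.

*Stopped batches are detected.* By (6) and a union bound, except with probability $\delta/(2B)$,

$$M_{j^*}\ge\ell_b+2\hat\tau_b\quad\text{in every batch}.\tag{10}$$

A stopped batch has $M_{j^*}<c+2\hat\tau_b$, so (10) forces $\ell_b<c$.

Suppose (9) and (10) both hold. Then every batch that was not replaced is unstopped. There is at least one such batch, which implies $\theta\ge c$. Also $y_0\le c$ and $y_b\le Y_b$ for all $b\ge1$. So $L^*(f)$ is at most the $\alpha$-quantile of $D_0c+\sum_{b\ge1}D_bY_b$. The Vlassis–Thomas theorem now gives

$$\Pr(L^*(f)>\theta)\le\alpha+\delta/B=\delta .\qquad∎$$

**Proof of Theorem 6: width.** Let $\bar y$ be the average of $y_0,\dots,y_B$, and let $S_0^2=\sum_b(y_b-\bar y)^2\le(B+1)\Gamma^2$. Write $z=z_\alpha$. For a constant $A\ge\max(1,4z^2)$ to be chosen, put

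$$g:=\frac{zS_0+A\Gamma}{B+1}.$$

We show that $L^*(f)\ge\bar y-g$. This is immediate if $g\ge\Gamma$. So assume $g<\Gamma$, which implies $A<B+1$.

With i.i.d. unit exponentials $E_b$, we have $\Pr(\sum_bD_by_b\le\bar y-g)=\Pr(Z\le0)$, where $Z:=\sum_b(y_b-\bar y+g)E_b$. The coefficients of $Z$ are at most $2\Gamma$ in absolute value. Its mean is $zS_0+A\Gamma$, and its standard deviation $S$ satisfies

$$S\le S_0+g\sqrt{B+1}\le S_0+(z+\sqrt A)\Gamma .$$

Hence $\mathbb EZ/S\ge z+x$, where $x:=A\Gamma/(4S)>0$.

If $x>\alpha^{-1/2}$, Chebyshev's inequality gives $\Pr(Z\le0)<\alpha$. Otherwise, the Berry–Esseen theorem gives, for a universal $C$,

$$\Pr(Z\le0)\le\Phi(-z-x)+\frac{C\Gamma}S\le\alpha-x\,\Phi'(z+\alpha^{-1/2})+\frac{4Cx}A .$$

This is below $\alpha$ for large $A$. Since $\alpha\in[\delta/2,\delta]$, the constant $A$ can depend on $\delta$ alone. Thus $L^*(f)\ge\bar y-g$.

The vector $y$ differs from $(\bar\theta,\hat\theta_1,\dots,\hat\theta_B)$ in at most $k+1$ coordinates, each by at most $\Gamma$. Therefore

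$$\bar y\ge\bar\theta-(k+1)\Gamma/B,\qquad S_0\le B\,\overline{\mathrm{se}}+\Gamma\sqrt{k+1}.$$

To finish, use $k=O_\delta(\ln B)$, $z_\alpha-z_\delta=O_\delta(1/B)$ and $\overline{\mathrm{se}}\le\Gamma$. The resulting $C_\delta$ is bounded when $\delta$ is bounded away from zero. ∎

**Proof of Theorem 7.** Constants in this proof may depend on the MDP and the policies.

A replay visits only sites with $d^\pi(z)>0$. Since $m\ge\lfloor\sqrt n\rfloor$, with probability tending to one every batch has $N_z\ge md^\beta(z)/2$ at all these sites. On this event no replay is lost, and $\hat\tau_b=O(1/m)$. Lemma 1 then gives $\mathrm{se}_b=O(m^{-1/2})$, uniformly in $b$ and $f$.

The estimate $\hat\theta_b$ is a bounded function of the empirical frequencies of sites and outcomes, and it is smooth near their expectations. Discarding one outcome per site changes each frequency by at most $1/m$. By Hoeffding's inequality, $\sqrt m(\hat\theta_b-\theta)$ is sub-Gaussian uniformly in $m$. By the delta method it converges in law to $\mathcal N(0,V(f))$, so its moments converge as well. Consequently,

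$$n\,\overline{\mathrm{se}}^2\to V(f)\ \text{in probability},\qquad\max_b|\hat\theta_b-\theta|=O_p\big(\sqrt{\ln B/m}\big).$$

Since $B\ge\ln n$, we have $r=O(\ln B)$, and so $\Gamma=O_p(\sqrt{\ln B/m})$. The remainder in Theorem 6 is therefore

$$O_p\Big(\frac{(\ln B)^{3/2}}{\sqrt{nB}}\Big)=o_p(n^{-1/2}).$$

Applying Theorem 6 to $f$ and to $1-f$ proves the first claim.

For the variance, compute $\mathcal I$ with the least admissible $r$. Then $\sup_{c\in\mathcal I}|c-\mu|=O_p(\sqrt{\ln B/n})$. When no replay is lost,

$$\hat\theta_b(f_c)=\hat\theta_b(f_\mu)+2(\mu-c)\big(\hat\theta_b(G)-\mu\big)+(c-\mu)^2 .$$

So replacing $f_\mu$ by $f_c$ changes $\bar\theta$ and $\overline{\mathrm{se}}$ by $o_p(n^{-1/2})$, uniformly over $c\in\mathcal I$, and it preserves the bound on $\Gamma$. The one-sided level $\delta(1-1/B)/2$ tends to $\delta/2$. Theorem 6 now gives the claim for $\mathcal C^*$. ∎
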